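\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[A short convergence proof for tSGHMC]{A Short Convergence Proof for Tamed Stochastic Gradient Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the Wasserstein-2 error bound of Wang and Zhang for tamed stochastic gradient Hamiltonian Monte Carlo (tSGHMC). If $\theta_n$ is the position, $\nu_n$ the velocity and $\gamma$ the friction, then $\theta_n+\nu_n/\gamma$ performs a first-order Langevin step. We bound its moments by one induction and couple it with the stationary overdamped Langevin diffusion. The argument needs neither the underdamped diffusion nor a regularization of the potential. Under the original assumptions, it shows that the asymptotic error is $\cO(1/\gamma)$ for every step size $\lambda\le1/\gamma$, with an explicit constant. This contains the original theorem, including its dependence on the dimension, and lowers the iteration complexity from $\widetilde\cO(\varepsilon^{-5})$ to $\widetilde\cO(\varepsilon^{-2})$. The bound on the expected excess risk follows.
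\end{abstract}

\maketitle

\section{Introduction}

Let $u(\theta)=\e[U(\theta,X)]$, $\theta\in\R^d$, be an objective whose gradient $h:=\nabla u$ is available through an unbiased estimator $H(\theta,X)$. One can minimize $u$ approximately by sampling from the Gibbs measure $\pi_\beta\propto e^{-\beta u}$ with $\beta$ large. First-order samplers discretize the overdamped Langevin stochastic differential equation (SDE)
\begin{equation}\label{eq.over}
\dd Z_t=-h(Z_t)\,\dd t+\sqrt{2\beta^{-1}}\,\dd W_t,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Second-order samplers, such as stochastic gradient Hamiltonian Monte Carlo \cite{CFG}, discretize the underdamped Langevin SDE, which also involves a velocity and a friction coefficient $\gamma$.

When $h$ grows superlinearly, explicit discretizations can be unstable, and a common remedy is to tame the gradient. Wang and Zhang \cite{WZ} introduced a tamed second-order sampler with stochastic gradients, called tSGHMC. Their main theorem is a non-asymptotic bound on its Wasserstein-2 distance to $\pi_\beta$ when $u$ is strongly convex. Their proof compares the algorithm with an underdamped SDE. The contraction estimate they use for that SDE requires a globally Lipschitz gradient, so, following \cite{JLS}, they first replace $u$ by its Moreau--Yosida regularization. They then restart the regularized SDE from the algorithm on successive time blocks, estimate the error on each block, and add up the errors.

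\subsection{Contributions}

We prove the theorem without these constructions. The bound of \cite{WZ} contains a term $\gamma^{-1}$, so nothing is lost by moving the position a distance of that order. We move it by $\nu_n/\gamma$. The friction then cancels, and what remains is a step for the overdamped SDE \eqref{eq.over}. This SDE is contractive by strong convexity alone, however fast $h$ grows. The same change of variable reduces the moment estimates for the algorithm to a short induction.

The outcome, Theorem~\ref{thm.main}, holds for a larger set of parameters than \cite[Theorem~1]{WZ}, removes three of its five error terms, and has a smaller power of $d/\beta$ in the constant. No result of \cite{WZ} is assumed. Beyond elementary probability, we use only the existence of optimal couplings and the invariance of $\pi_\beta$ under \eqref{eq.over}. The change of variable and the coupling are known tools, and Section~\ref{sec.related} gives their sources.

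\subsection*{Notations}

We write $\N_0=\N\cup\{0\}$, and $\la\cdot,\cdot\ra$ and $|\cdot|$ for the Euclidean inner product and norm. A random vector $V$ has law $\cL(V)$ and norms $\|V\|_q:=(\e[|V|^q])^{1/q}$. The distance $W_2(\mu,\mu')$ is the infimum of $\|V-V'\|_2$ over all pairs with $\cL(V)=\mu$ and $\cL(V')=\mu'$. This infimum is attained \cite[Theorem~4.1]{Villani}. The symbol $\widetilde\cO$ hides logarithmic factors.

\section{Assumptions and Main Results}

\subsection{Setting}

The setting is that of \cite{WZ}. The function $u\colon\R^d\to[0,\infty)$ is of class $C^2$, with gradient $h$ and minimizer $\theta^*$. For $\beta>0$, let $\pi_\beta$ be the probability measure with density proportional to $e^{-\beta u}$, and let $\Pi_\beta:=\pi_\beta\otimes\mathcal N(0,\beta^{-1}I_d)$. The data $(X_n)_{n\in\N_0}$ are i.i.d.\ in $\R^k$, and $(\xi_n)_{n\in\N}$ are i.i.d.\ standard Gaussian vectors in $\R^d$. These two sequences and the initial pair $(\theta_0,\nu_0)$ are mutually independent.

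For a step size $\lambda>0$ and a friction $\gamma>0$, tSGHMC is the recursion
\begin{equation}\label{eq.alg}
\begin{split}
\nu_{n+1}&=\nu_n-\lambda[\gamma\nu_n+H_\gamma(\theta_n,X_{n+1})]+\sqrt{2\lambda\gamma\beta^{-1}}\,\xi_{n+1},\\
\theta_{n+1}&=\theta_n+\lambda\nu_n,\qquad n\in\N_0.
\end{split}
\end{equation}
Here the measurable stochastic gradient $H\colon\R^d\times\R^k\to\R^d$ is tamed by
\begin{equation}\label{eq.tamed}
H_\gamma(\theta,x):=m\theta+a(\theta)\big(H(\theta,x)-m\theta\big),\qquad a(\theta):=\big(1+\gamma^{-1}|\theta|^{4r}\big)^{-1/2},
\end{equation}
with $m$ and $r$ as specified below. We put $h_\gamma(\theta):=\e[H_\gamma(\theta,X_0)]$.

\subsection{Assumptions}

Fix $\vartheta,\rho\ge1$, and $r$ such that $2r$ is an integer and $2r\ge\vartheta$. Then
\[p:=12r\]
is an even integer and $p\ge6$. The following are Assumptions~1--3 of \cite{WZ}.

\begin{assumption}\label{a1}
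The moments $\e[|\theta_0|^p]$, $\e[|\nu_0|^p]$ and $\e[|X_0|^{\rho p}]$ are finite, and $\e[H(\theta,X_0)]=h(\theta)$ for every $\theta$.
\end{assumption}

\begin{assumption}\label{a2}
One can write $H=F+G$ so that, for some positive constants $L_F,K_F,L_G,K_G$ and all $\theta,\theta',x,x'$,
\begin{align*}
|F(\theta,x)-F(\theta',x')|&\le L_F(1+|x|+|x'|)^{\rho-1}(1+|\theta|+|\theta'|)^{2r-1}(|\theta-\theta'|+|x-x'|),\\
|F(\theta,x)|&\le K_F(1+|x|)^\rho(1+|\theta|^{2r}),\\
\e[|G(\theta,X_0)-G(\theta',X_0)|]&\le L_G(1+|\theta|+|\theta'|)^{\vartheta-1}|\theta-\theta'|,\\
|G(\theta,x)|&\le K_G(1+|x|)^\rho(1+|\theta|)^\vartheta.
\end{align*}
\end{assumption}

\begin{assumption}\label{a3}
There is a measurable family of symmetric positive semidefinite matrices $A(x)$ such that $\e[A(X_0)]$ has smallest eigenvalue $m>0$ and, for all $\theta,\theta',x$,
\[\la\theta-\theta',H(\theta,x)-H(\theta',x)\ra\ge\la\theta-\theta',A(x)(\theta-\theta')\ra.\]
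\end{assumption}

\begin{remark}
Put $K_H:=K_F+2^{2r-1}K_G$ and $L_h:=L_G+L_F\e[(1+2|X_0|)^{\rho-1}]$. Adding the two growth bounds, and taking expectations in the other inequalities with $x=x'=X_0$, gives
\begin{align}
|H(\theta,x)|&\le K_H(1+|x|)^\rho(1+|\theta|^{2r}),\label{eq.growth}\\
|h(\theta)-h(\theta')|&\le L_h(1+|\theta|+|\theta'|)^{2r-1}|\theta-\theta'|,\label{eq.lip}\\
\la\theta-\theta',h(\theta)-h(\theta')\ra&\ge m|\theta-\theta'|^2.\label{eq.convex}
\end{align}
Assumptions~\ref{a2} and~\ref{a3} enter the proofs only through these three inequalities.
\end{remark}

\subsection{Main Results}

Let $\varphi(x):=m+K_H(1+|x|)^\rho$, and define
\begin{equation}\label{eq.const}
\begin{gathered}
\kappa:=2\|\varphi(X_0)\|_p,\qquad b:=\sqrt{2pd/\beta},\\
B:=1+\|\theta_0\|_p+\|\nu_0\|_p+\sqrt p\,(1+m^{-1})(2\kappa+b),\\
M:=10B,\qquad \Lambda:=(\kappa+L_h)M^{6r}/m.
\end{gathered}
\end{equation}
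None of these constants depends on $n$, $\lambda$ or $\gamma$. As in \cite{WZ}, orders in $d/\beta$ refer to large $d/\beta$, with the constants and moments in Assumptions~\ref{a1}--\ref{a3} held fixed. Thus $M=\cO((d/\beta)^{1/2})$ and $\Lambda=\cO((d/\beta)^{3r})$. We work in the range
\begin{equation}\label{eq.range}
\gamma\ge\max\{1,4m\},\qquad 0<\lambda\le1/\gamma.
\end{equation}

\begin{theorem}\label{thm.main}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq.range} hold. For every $\beta>0$ and $n\in\N_0$,
\[W_2(\cL(\theta_n),\pi_\beta)\le\exp\Big(-\frac{\lambda m}{2\gamma}n\Big)W_2(\cL(\theta_0),\pi_\beta)+\frac{3\Lambda}{\gamma}.\]
\end{theorem}

The theorem of Wang and Zhang involves a regularization parameter $\epsilon>0$ and two thresholds, $\gamma_{\min}$ (which depends on $\epsilon$) and $\lambda_{\max,\gamma}$. By their definitions \cite[(15)--(16)]{WZ},
\begin{equation}\label{eq.WZrange}
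\gamma_{\min}\ge\max\{1,14m\},\qquad\lambda_{\max,\gamma}\le1/(4\gamma),
\end{equation}
and we need nothing else about them.

\begin{corollary}[{\cite[Theorem~1]{WZ}}]\label{cor.WZ}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. For all $\epsilon,\beta>0$, $\gamma\ge\gamma_{\min}$, $0<\lambda\le\lambda_{\max,\gamma}$ and $n\in\N_0$,
\[W_2(\cL(\theta_n),\pi_\beta)\le\dot C\Big(\sqrt\lambda\gamma+\lambda\gamma^{5/2}+\gamma^{-1}+\exp\Big(-\frac{\lambda m}{2\gamma}n\Big)W_2(\cL(\theta_0,\nu_0),\Pi_\beta)+\epsilon\Big),\]
with a constant $\dot C=\cO((d/\beta)^{3r+1/2})$ that does not depend on $n,\lambda,\gamma,\epsilon$. One can take $\dot C=3\Lambda=\cO((d/\beta)^{3r})$.
\end{corollary}

\begin{remark}\label{rem.rate}
Given $\varepsilon>0$, take $\gamma=\max\{1,4m,6\Lambda/\varepsilon\}$ and $\lambda=1/\gamma$. Then $W_2(\cL(\theta_n),\pi_\beta)\le\varepsilon$ as soon as
\[n\ge\frac{2\gamma^2}{m}\log\frac{2W_2(\cL(\theta_0),\pi_\beta)}{\varepsilon}.\]
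Hence $\widetilde\cO(\varepsilon^{-2})$ iterations suffice, against $\widetilde\cO(\varepsilon^{-5})$ in \cite[Remark~7]{WZ}. This gain comes from allowing larger steps. It does not show an advantage of momentum, since the proof treats tSGHMC as a perturbed first-order method.
\end{remark}

The estimate for the optimization problem is a direct consequence.

\begin{theorem}\label{thm.opt}
Under the hypotheses of Theorem~\ref{thm.main},
\[\e[u(\theta_n)]-u(\theta^*)\le\kappa M^{2r}\Big(\exp\Big(-\frac{\lambda m}{2\gamma}n\Big)W_2(\cL(\theta_0),\pi_\beta)+\frac{3\Lambda}{\gamma}\Big)+\frac d\beta.\]
\end{theorem}

This gives \cite[Theorem~2]{WZ}, with the constants there taken to be $C'=3\kappa M^{2r}\Lambda=\cO((d/\beta)^{4r})$ and $C''=m/2$. All three statements are proved in Section~\ref{sec.mainproof}.

\subsection{Related Works}\label{sec.related}

We first discuss second-order samplers for superlinear gradients, and then the sources of our tools.

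Johnston, Lytras and Sabanis \cite{JLS} analysed tamed kinetic schemes with exact gradients by means of the Moreau--Yosida regularization. Wang and Zhang \cite{WZ} extended that method to stochastic and possibly discontinuous gradients. Theirs is the only earlier proof of Corollary~\ref{cor.WZ} that we know of, and Table~\ref{tab.compare} compares it with ours. Lytras and Mertikopoulos \cite{LM} also avoid the regularization. They design a different tamed gradient, which is globally Lipschitz and strongly monotone, show that their schemes contract, and obtain complexity $\widetilde\cO(\varepsilon^{-1})$. Their results concern other integrators with exact gradients and do not cover \eqref{eq.alg}--\eqref{eq.tamed}.

The variable $\theta+\nu/\gamma$ is classical in the Smoluchowski--Kramers (high friction) approximation. The closest use we know is by Br\'ehier \cite[(17)--(18) and Proposition~2.2]{Brehier}. He applies it to semi-implicit and exponential schemes, both to bound moments and to compare them with an overdamped scheme, for globally Lipschitz coefficients on a finite time interval. The variable also appears in the coupling of Eberle, Guillin and Zimmer \cite{EGZ}, in the Lyapunov function of \cite{WZ}, and in the iterate-averaging form of the heavy ball method \cite{SGD}. Kinetic samplers at high friction are studied for Lipschitz gradients in \cite{KGPD,LPW}.

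Synchronous coupling with \eqref{eq.over} is the standard method for first-order samplers under strong convexity. See \cite{DM}, as well as \cite{DK} for inexact gradients and \cite[Theorem~5]{BDMS} for tamed ones. Lemma~\ref{lem.tamed} below is a variant of the elementary bounds in \cite[Lemmas~14--16]{WZ}, and Lemma~\ref{lem.smooth} is the known 2-smoothness inequality for $L^p$ \cite{Pinelis,Rio}. We reprove both. What we add is the observation that these tools suffice for tSGHMC, together with the time-uniform estimates in Lemma~\ref{lem.moments} and Proposition~\ref{prop.step}.

\begin{table}[ht]
\centering\small
\caption{The two analyses of tSGHMC under Assumptions~\ref{a1}--\ref{a3}.}\label{tab.compare}
\begin{tabular}{lll}
\toprule
 & \cite[Theorem~1]{WZ} & Theorem~\ref{thm.main}\\
\midrule
Reference SDE & underdamped, regularized, restarted & overdamped, stationary\\
Asymptotic error & $\sqrt\lambda\gamma+\lambda\gamma^{5/2}+\gamma^{-1}+\epsilon$ & $\gamma^{-1}$\\
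Constant & $\cO((d/\beta)^{3r+1/2})$ & $\cO((d/\beta)^{3r})$\\
Complexity & $\widetilde\cO(\varepsilon^{-5})$ & $\widetilde\cO(\varepsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of the Main Results}\label{sec.proof}

Assumptions~\ref{a1}--\ref{a3} and \eqref{eq.range} are in force from now on.

\subsection{Proof Overview}

Put
\[\eta:=\lambda/\gamma,\qquad Y_n:=\theta_n+\gamma^{-1}\nu_n,\qquad \widehat H_n:=H_\gamma(\theta_n,X_{n+1}).\]
Divide the first line of \eqref{eq.alg} by $\gamma$ and add it to the second. The terms $\pm\lambda\nu_n$ cancel, and
\begin{equation}\label{eq.Y}
Y_{n+1}=Y_n-\eta\widehat H_n+\sqrt{2\eta\beta^{-1}}\,\xi_{n+1}.
\end{equation}
This is a stochastic gradient Euler step for \eqref{eq.over}, except that the gradient is tamed and is evaluated at $\theta_n$ instead of $Y_n$. By \eqref{eq.range}, its step size satisfies
\begin{equation}\label{eq.eta}
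\eta\le\gamma^{-2},\qquad m\eta\le1/4.
\end{equation}
Once the moments are bounded, the taming, the shift $Y_n-\theta_n$ and the time discretization each change the drift by $\cO(1/\gamma)$. Strong convexity prevents these errors from accumulating.

\subsection{The Auxiliary Process}

We use the following classical fact \cite[Theorem~2.1]{RT}. If $u\in C^2(\R^d)$, $e^{-\beta u}$ is integrable, and $\la z,\nabla u(z)\ra\ge-c(1+|z|^2)$ for some $c$ and all $z$, then the solution of \eqref{eq.over} does not explode and $\pi_\beta$ is invariant for it. These conditions hold here by \eqref{eq.convex}.

Our statements concern only the law of $\theta_n$, so we may choose the probability space. Given $(\theta_0,\nu_0)$, draw $Z_0$ from its conditional law given $\theta_0$ under an optimal coupling of $\cL(\theta_0)$ and $\pi_\beta$. Then
\begin{equation}\label{eq.init}
\cL(Z_0)=\pi_\beta,\qquad\|\theta_0-Z_0\|_2=W_2(\cL(\theta_0),\pi_\beta).
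\end{equation}
Take $(\theta_0,\nu_0,Z_0)$, the data $(X_n)$ and a Brownian motion $W$ to be mutually independent. Let $(Z_t)_{t\ge0}$ solve \eqref{eq.over} from $Z_0$, and drive the algorithm by
\[\xi_{n+1}:=\eta^{-1/2}\big(W_{(n+1)\eta}-W_{n\eta}\big).\]
Then $\cL(Z_t)=\pi_\beta$ for all $t$. The Gaussian noise cancels in $D_n:=Y_n-Z_{n\eta}$, which satisfies
\begin{equation}\label{eq.D}
D_{n+1}=D_n-\eta(\widehat H_n-\bar h_n),\qquad\bar h_n:=\frac1\eta\int_{n\eta}^{(n+1)\eta}h(Z_t)\,\dd t.
\end{equation}

\subsection{Preliminary Estimates}\label{sec.prelim}

The four lemmas of this section are proved in Appendix~\ref{app.prelim}. The first collects pointwise properties of the taming.

\begin{lemma}\label{lem.tamed}
For all $\theta\in\R^d$ and $x\in\R^k$:
\begin{enumerate}[\upshape(i)]
\item $|H_\gamma(\theta,x)|\le\varphi(x)(1+|\theta|^{2r})$ and $|h(\theta)|\le\frac\kappa2(1+|\theta|^{2r})$;
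\item $|H_\gamma(\theta,x)-m\theta|\le2\gamma\varphi(x)$ and $|h_\gamma(\theta)-m\theta|\le\gamma\kappa$;
\item $\la\theta,h_\gamma(\theta)-m\theta\ra\ge-\kappa|\theta|$;
\item $|h_\gamma(\theta)-h(\theta)|\le\frac{\kappa}{2\gamma}(|\theta|^{4r}+|\theta|^{6r})$.
\end{enumerate}
\end{lemma}

The second lets us handle a $p$-th moment like a second moment.

\begin{lemma}\label{lem.smooth}
If $V,N$ are random vectors in $L^p$ and $\e[N\mid V]=0$, then
\[\|V+N\|_p^2\le\|V\|_p^2+(p-1)\|N\|_p^2.\]
\end{lemma}

The last two show that $Z_t$, $\nu_n$, $Y_n$ and $\theta_n$ all have $L^p$ norm at most $M$.

\begin{lemma}\label{lem.target}
If $\cL(Z)=\pi_\beta$, then $\|Z\|_p\le B$. If $\xi$ is a standard Gaussian vector in $\R^d$, then $\sqrt{2/\beta}\,\|\xi\|_p\le b$.
\end{lemma}

\begin{lemma}\label{lem.moments}
For all $n\in\N_0$, we have $\|\nu_n\|_p\le4B$, $\|Y_n\|_p\le6B$ and $\|\theta_n\|_p\le10B$.
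\end{lemma}

\subsection{Proof of the Main Theorems}\label{sec.mainproof}

Squaring \eqref{eq.D} and inserting the moment bounds gives the following recursion. The computation is in Appendix~\ref{app.step}.

\begin{proposition}\label{prop.step}
For all $n\in\N_0$,
\[\|D_{n+1}\|_2^2\le(1-m\eta)\|D_n\|_2^2+2m\eta\,\Lambda^2\gamma^{-2}.\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm.main}}]
Iterating Proposition~\ref{prop.step} gives $\|D_n\|_2^2\le e^{-m\eta n}\|D_0\|_2^2+2\Lambda^2\gamma^{-2}$. By Lemma~\ref{lem.moments}, $\|Y_j-\theta_j\|_2\le M/\gamma$ for every $j$. Using this for $j=n$ and $j=0$, we get
\[W_2(\cL(\theta_n),\pi_\beta)\le\|\theta_n-Z_{n\eta}\|_2\le\|D_n\|_2+\frac M\gamma\le e^{-m\eta n/2}\|\theta_0-Z_0\|_2+\frac{2M+\sqrt2\,\Lambda}{\gamma}.\]
Since $\kappa\ge2m$, we have $\Lambda\ge2M$, so the last term is at most $3\Lambda/\gamma$. Now use \eqref{eq.init} and $\eta=\lambda/\gamma$.
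\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor.WZ}}]
By \eqref{eq.WZrange}, the parameters satisfy \eqref{eq.range}. Projecting a coupling onto the position coordinates shows that $W_2(\cL(\theta_0),\pi_\beta)\le W_2(\cL(\theta_0,\nu_0),\Pi_\beta)$. Since $3\Lambda\ge1$ and the remaining terms are nonnegative, Theorem~\ref{thm.main} gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm.opt}}]
Let $Z$ have law $\pi_\beta$ and be optimally coupled with $\theta_n$. By convexity, Lemma~\ref{lem.tamed}(i) and Lemma~\ref{lem.moments},
\[\e[u(\theta_n)-u(Z)]\le\e[\la h(\theta_n),\theta_n-Z\ra]\le\kappa M^{2r}\,W_2(\cL(\theta_n),\pi_\beta).\]
By convexity and integration by parts against $e^{-\beta u}$,
\[\e[u(Z)]-u(\theta^*)\le\e[\la h(Z),Z-\theta^*\ra]=d/\beta.\]
Add the two inequalities and apply Theorem~\ref{thm.main}.
\end{proof}

\appendix

\section{Proofs of Results in Section~\ref{sec.proof}}

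\subsection{Proofs of Lemmas in Section~\ref{sec.prelim}}\label{app.prelim}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.tamed}}]
Write $a=a(\theta)\in(0,1]$, and note that $\e[\varphi(X_0)]\le\kappa/2$. By \eqref{eq.growth} and $|\theta|\le1+|\theta|^{2r}$,
\begin{equation}\label{eq.phi}
m|\theta|+|H(\theta,x)|\le\varphi(x)(1+|\theta|^{2r}).
\end{equation}
This gives (i), because $H_\gamma=(1-a)m\theta+aH$. It gives (ii), because $a(1+|\theta|^{2r})\le1+\sqrt\gamma\le2\gamma$. For (iii), apply \eqref{eq.convex} with $\theta'=0$ and then (i):
\[\la\theta,h_\gamma(\theta)-m\theta\ra=a\la\theta,h(\theta)-m\theta\ra\ge a\la\theta,h(0)\ra\ge-\kappa|\theta|.\]
Finally, $h(\theta)-h_\gamma(\theta)=(1-a)(h(\theta)-m\theta)$ and $1-a\le\gamma^{-1}|\theta|^{4r}$, so (iv) follows from \eqref{eq.phi}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.smooth}}]
Fix $\tau>0$ and let $f(t):=\tau+\e[|V+tN|^p]$. This is a positive polynomial, since $p$ is even. We have $f'(0)=p\,\e[|V|^{p-2}\la V,N\ra]=0$, and by H\"older's inequality
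\[f''(t)\le p(p-1)\,\e[|V+tN|^{p-2}|N|^2]\le p(p-1)f(t)^{1-2/p}\|N\|_p^2.\]
Since $2/p\le1$, it follows that $(f^{2/p})''\le\frac2pf^{2/p-1}f''\le2(p-1)\|N\|_p^2$. Taylor's formula gives $f(1)^{2/p}\le f(0)^{2/p}+(p-1)\|N\|_p^2$. Let $\tau\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.target}}]
By strong convexity $e^{-\beta u}$ has Gaussian decay, while $h$ has polynomial growth. We may therefore integrate $\operatorname{div}(|z|^{p-2}z)=(d+p-2)|z|^{p-2}$ by parts against $e^{-\beta u}$, which gives
\[\e[|Z|^{p-2}\la Z,h(Z)\ra]=\frac{d+p-2}{\beta}\,\e[|Z|^{p-2}]\le\frac{b^2}{2}\,\e[|Z|^{p-2}].\]
By \eqref{eq.convex} and $|h(0)|\le\kappa$, we have $\la z,h(z)\ra\ge m|z|^2-\kappa|z|\ge\frac m2|z|^2-\frac{\kappa^2}{2m}$. As $\e[|Z|^{p-2}]\le\|Z\|_p^{p-2}$, we conclude that $\|Z\|_p^2\le\kappa^2/m^2+b^2/m\le B^2$. For the second claim, $\e[|\xi|^p]=d(d+2)\cdots(d+p-2)\le(pd)^{p/2}$.
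\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.moments}}]
The third bound follows from the first two, since $\theta_n=Y_n-\nu_n/\gamma$ and $\gamma\ge1$. The first two hold for $n=0$ by the definition of $B$. Suppose that all three hold at times $0,\dots,n$.

\emph{The bound for $\nu_{n+1}$.} With $\delta:=\lambda\gamma\in(0,1]$, the first line of \eqref{eq.alg} unrolls to
\[\nu_{n+1}=(1-\delta)^{n+1}\nu_0-\frac1\gamma\sum_{j=0}^n\delta(1-\delta)^{n-j}\widehat H_j+\sqrt{\frac2\beta}\sum_{j=0}^n\sqrt\delta\,(1-\delta)^{n-j}\xi_{j+1}.\]
The weights $\delta(1-\delta)^{n-j}$ add up to at most $1$. The last sum is a centred Gaussian vector with covariance $\sum_j\delta(1-\delta)^{2(n-j)}I_d$, and this scalar factor is also at most $1$. Lemma~\ref{lem.tamed}(ii) gives $\|\widehat H_j\|_p\le10mB+\gamma\kappa$ for $j\le n$. By Lemma~\ref{lem.target} and $\gamma\ge4m$,
\[\|\nu_{n+1}\|_p\le\|\nu_0\|_p+\tfrac52B+\kappa+b\le4B.\]

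\emph{The bound for $Y_{n+1}$.} Write \eqref{eq.Y} as $Y_{n+1}=V+N$, where
\[V:=Y_n-\eta h_\gamma(\theta_n),\qquad N:=\eta\big(h_\gamma(\theta_n)-\widehat H_n\big)+\sqrt{2\eta\beta^{-1}}\,\xi_{n+1}.\]
Then $V$ is a function of $(\theta_n,\nu_n)$, and $\e[N\mid\theta_n,\nu_n]=0$. By Lemma~\ref{lem.tamed}(ii) and \eqref{eq.eta},
\[\|N\|_p\le2\eta\gamma\kappa+\sqrt\eta\,b\le\sqrt\eta\,(2\kappa+b).\]
To estimate $V$, put $g:=h_\gamma(\theta_n)-m\theta_n$. Lemma~\ref{lem.tamed} gives $|g|\le\gamma\kappa$ and $\la\theta_n,g\ra\ge-\kappa|\theta_n|$. Hence, by $|Y_n-\theta_n|\le|\nu_n|$ and Young's inequality,
\begin{align*}
2\la Y_n,h_\gamma(\theta_n)\ra&=m\big(|Y_n|^2+|\theta_n|^2-|Y_n-\theta_n|^2\big)+2\la\theta_n,g\ra+2\gamma^{-1}\la\nu_n,g\ra\\
&\ge m\big(|Y_n|^2+|\theta_n|^2-|\nu_n|^2\big)-2\kappa|\theta_n|-2\kappa|\nu_n|\\
&\ge m|Y_n|^2+\tfrac m2|\theta_n|^2-2m|\nu_n|^2-3\kappa^2/m.
\end{align*}
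By \eqref{eq.eta}, we also have $\eta|h_\gamma(\theta_n)|^2\le2\eta m^2|\theta_n|^2+2\eta\gamma^2\kappa^2\le\frac m2|\theta_n|^2+2\kappa^2$. When we expand $|V|^2$, the terms in $|\theta_n|^2$ cancel and leave
\[|V|^2\le(1-m\eta)|Y_n|^2+\eta\big(2m|\nu_n|^2+2\kappa^2+3\kappa^2/m\big).\]
Take $L^{p/2}$ norms and apply Lemma~\ref{lem.smooth}:
\[\|Y_{n+1}\|_p^2\le(1-m\eta)\|Y_n\|_p^2+m\eta\Big(2\|\nu_n\|_p^2+\frac{2\kappa^2+(p-1)(2\kappa+b)^2}{m}+\frac{3\kappa^2}{m^2}\Big).\]
The two fractions add up to at most $p(m^{-1}+m^{-2})(2\kappa+b)^2\le B^2$. Therefore
\[\|Y_{n+1}\|_p^2\le(1-m\eta)\,36B^2+m\eta\,33B^2\le36B^2,\]
which closes the induction.
\end{proof}

\subsection{Proof of the Proposition in Section~\ref{sec.mainproof}}\label{app.step}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop.step}}]
Since $X_{n+1}$ is independent of $(D_n,\theta_n)$, we have $\e[\la D_n,\widehat H_n\ra]=\e[\la D_n,h_\gamma(\theta_n)\ra]$. Write $h_\gamma(\theta_n)-\bar h_n=h(Y_n)-h(Z_{n\eta})+R_n$, where
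\[R_n:=\big[h_\gamma(\theta_n)-h(\theta_n)\big]+\big[h(\theta_n)-h(Y_n)\big]+\big[h(Z_{n\eta})-\bar h_n\big].\]
Squaring \eqref{eq.D}, and using \eqref{eq.convex} and Young's inequality, we obtain
\begin{equation}\label{eq.square}
\begin{split}
\|D_{n+1}\|_2^2&\le(1-2m\eta)\|D_n\|_2^2+2\eta\|D_n\|_2\|R_n\|_2+\eta^2\|\widehat H_n-\bar h_n\|_2^2\\
&\le(1-m\eta)\|D_n\|_2^2+\frac\eta m\|R_n\|_2^2+\eta^2\|\widehat H_n-\bar h_n\|_2^2.
\end{split}
\end{equation}
We show that each of the last two terms is at most $m\eta\Lambda^2\gamma^{-2}$. By Lemmas~\ref{lem.target} and~\ref{lem.moments}, the vectors $Z_t,\nu_n,Y_n,\theta_n$ have $L^{12r}$ norm at most $M$. By \eqref{eq.const}, $M\ge\max\{3,4m,\kappa,b\}$.

Lemma~\ref{lem.tamed}(i) and the independence of $X_{n+1}$ and $\theta_n$ give
\[\|\widehat H_n\|_2\le\kappa M^{2r},\qquad\|h(Z_t)\|_4\le\kappa M^{2r}.\]
So the last term of \eqref{eq.square} is at most $4\eta^2\kappa^2M^{4r}$. This is at most $m\eta\Lambda^2\gamma^{-2}$, because $\eta\le\gamma^{-2}$ and $4m\le M^{8r}$.

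By Lemma~\ref{lem.tamed}(iv), the first bracket of $R_n$ has $L^2$ norm at most $\kappa M^{6r}/\gamma$. For the other two, note that $4(2r-1)\le p$. Hence \eqref{eq.lip} and the Cauchy--Schwarz inequality give
\[\|h(V)-h(V')\|_2\le L_h(3M)^{2r-1}\|V-V'\|_4\qquad\text{whenever }\|V\|_p,\|V'\|_p\le M.\]
We have $\|\theta_n-Y_n\|_4\le M/\gamma$. For $t\in[n\eta,(n+1)\eta]$, it follows from \eqref{eq.over}, Lemma~\ref{lem.target} and $\eta\le\sqrt\eta\le1/\gamma$ that
\[\|Z_t-Z_{n\eta}\|_4\le\eta\kappa M^{2r}+\sqrt\eta\,b\le2M^{2r+1}/\gamma.\]
The $L^2$ norms of the second and third brackets therefore add up to at most
\[L_h(3M)^{2r-1}\cdot3M^{2r+1}/\gamma=3^{2r}L_hM^{4r}/\gamma\le L_hM^{6r}/\gamma.\]
Thus $\|R_n\|_2\le(\kappa+L_h)M^{6r}/\gamma=m\Lambda/\gamma$, and $\frac\eta m\|R_n\|_2^2\le m\eta\Lambda^2\gamma^{-2}$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Brehier} C.-E. Br\'ehier, \emph{Uniform strong and weak error estimates for numerical schemes applied to multiscale SDEs in a Smoluchowski--Kramers diffusion approximation regime}, arXiv:2208.00447, 2022.

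\bibitem{BDMS} N. Brosse, A. Durmus, \'E. Moulines and S. Sabanis, \emph{The tamed unadjusted Langevin algorithm}, Stochastic Process. Appl. \textbf{129} (2019), 3638--3663. arXiv:1710.05559.

\bibitem{CFG} T. Chen, E. Fox and C. Guestrin, \emph{Stochastic gradient Hamiltonian Monte Carlo}, International Conference on Machine Learning, 2014, 1683--1691.

\bibitem{DK} A. S. Dalalyan and A. Karagulyan, \emph{User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient}, Stochastic Process. Appl. \textbf{129} (2019), 5278--5311.

\bibitem{DM} A. Durmus and \'E. Moulines, \emph{High-dimensional Bayesian inference via the unadjusted Langevin algorithm}, Bernoulli \textbf{25} (2019), 2854--2882.

\bibitem{EGZ} A. Eberle, A. Guillin and R. Zimmer, \emph{Couplings and quantitative contraction rates for Langevin dynamics}, Ann. Probab. \textbf{47} (2019), 1982--2010.

\bibitem{JLS} T. Johnston, I. Lytras and S. Sabanis, \emph{Kinetic Langevin MCMC sampling without gradient Lipschitz continuity -- the strongly convex case}, J. Complexity (2024). arXiv:2301.08039.

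\bibitem{KGPD} K. Kim, S. Gruffaz, J. W. Park and A. O. Durmus, \emph{Analysis of kinetic Langevin Monte Carlo under the stochastic exponential Euler discretization from underdamped all the way to overdamped}, arXiv:2510.03949, 2025.

\bibitem{LPW} B. Leimkuhler, D. Paulin and P. A. Whalley, \emph{Contraction and convergence rates for discretized kinetic Langevin dynamics}, arXiv:2302.10684, 2023.

\bibitem{LM} I. Lytras and P. Mertikopoulos, \emph{Contractive kinetic Langevin samplers beyond global Lipschitz continuity}, arXiv:2509.12031, version of November 2026.

\bibitem{Pinelis} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem{Rio} E. Rio, \emph{Moment inequalities for sums of dependent random variables under projective conditions}, J. Theoret. Probab. \textbf{22} (2009), 146--163.

\bibitem{RT} G. O. Roberts and R. L. Tweedie, \emph{Exponential convergence of Langevin distributions and their discrete approximations}, Bernoulli \textbf{2} (1996), 341--363.

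\bibitem{SGD} O. Sebbouh, R. M. Gower and A. Defazio, \emph{Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball}, arXiv:2006.07867, 2020.

\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{WZ} Z. Wang and Y. Zhang, \emph{Tamed stochastic gradient Hamiltonian Monte Carlo}, arXiv:2607.14862, 2026.

\end{thebibliography}

\end{document}
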